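# Minimax Rates for Homology Inference with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homology of a manifold can be estimated at an exponential rate under additive noise of any size, provided the noise distribution is known. We show that this knowledge is unnecessary for a broad nonparametric class of noise laws, which we call *echo-free*. The class contains every symmetric infinitely divisible law whose Lévy measure has no atoms, every mixture of centered Gaussians, and many skewed laws. Under unknown echo-free noise, homology is identifiable for every closed manifold of positive reach, in every dimension and codimension. Geometry is not: every smooth hypersurface can be confused with hypersurfaces that are not its translates. The minimax risk is exponentially small over every compact family of echo-free laws. For a large explicit family in $\mathbb R^D$ the sample complexity has order $D+\log(1/\epsilon)$, as it does for known Gaussian noise. If the noise is only assumed symmetric with nonvanishing Fourier transform, then connected analytic manifolds remain identifiable, but smooth surfaces of genus two and four can produce identical data.

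## 1 Introduction

Suppose that $X$ has distribution $P$ on a compact $d$-dimensional manifold $M\subset\mathbb R^D$. We observe only $Y=X+Z$, where the noise $Z\sim\Phi$ is independent of $X$. From $n$ independent copies of $Y$ we want to recover the homology $\mathcal H(M)$. Following Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman [4] (henceforth BRSSW), we measure the difficulty of this task over a class $\mathcal Q$ of laws $Q=P*\Phi$ by
$$R_n=\inf_{\mathcal H_n}\sup_{Q\in\mathcal Q}Q^n\big(\mathcal H_n\ne\mathcal H(M)\big),\qquad n(\epsilon)=\min\{n:R_n\le\epsilon\},$$
where the infimum runs over all estimators.

BRSSW proved that, for fixed reach, $R_n$ decays exponentially however large the noise is. Their estimator deconvolves the data, so it needs the exact noise law, which is rarely available. Without it the problem may have no answer at all: the identity $P*P'=P'*P$ lets signal and noise trade places.

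We show that it suffices for the Fourier transform of the noise not to oscillate at high frequency. Under this condition the exponential rate holds uniformly over all manifolds of given reach whose densities are bounded above and below. The noise may be large, anisotropic and dependent across coordinates, and the manifold need not be generic.

The result also makes precise the belief that topology is more robust than geometry. Skewed noise can push each tangent plane of $M$ by an amount that depends on its direction, in a way that no amount of data reveals. We characterize this ambiguity exactly and show that it never changes the homology.

### 1.1 Related Work

Niyogi, Smale and Weinberger [24] recover homology from a union of balls. That work and its successors [3, 5, 10] treat noise that is absent or small compared with the features of $M$. Methods for large noise usually assume a known law [4, 20] or isotropic Gaussian noise [14, 17].

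The closest work on unknown noise is that of Gassiat, Le Corff and Lehéricy [16], applied to support estimation by Capitao-Miniconi, Gassiat and Lehéricy [8]. They require the noise to split into two independent blocks of coordinates, and they impose a dependence condition on the signal. We need neither assumption, while they need no condition at high frequency. Delaigle and Hall [11] treat symmetric noise in one dimension through the Fourier phase, selecting among the laws with that phase by minimum variance. Recovery from phase goes back to [18]. To our knowledge, no earlier result covers all manifolds of positive reach under large, unknown, nonparametric noise, or exhibits such a model in which homology is identifiable and shape is not.

Several ideas are borrowed. Separating the smooth and oscillating parts of a log spectrum is the principle of cepstral echo detection [7] and of Carasso's blind deblurring [9]. The mean-square Fourier bound in Appendix A.2 is classical [2, 27]. Our geometric step rests on Fu's uniqueness theorem [15], and the deformations we meet are additions of hedgehogs in the sense of [21]. Signed Lévy measures, used in Section 5.3, are studied in [22].

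| Manifolds | Unknown noise | Homology identifiable | Shape identifiable |
|---|---|---|---|
| Positive reach | Echo-free | Yes (Theorem 1) | No (Theorem 2) |
| Positive reach | Echo-free, symmetric | Yes (Theorem 1) | Yes (Theorem 1) |
| Connected, analytic | Symmetric, nonvanishing transform | Yes (Theorem 4) | Yes (Theorem 4) |
| Connected, $C^\infty$ | Symmetric, nonvanishing transform | No (Theorem 4) | No (Theorem 4) |

*Table 1: Identifiability results. Rates are given in Theorem 3.*

*Outline.* Section 2 sets up the model, and Section 3 relates homology to the normal bundle. Section 4 collects the tools. Section 5 states and proves the theorems. The technical lemmas are proved in the Appendix.

## 2 Statistical Model

**Notation.** We write $\widehat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$ and $\operatorname{sgn}z=z/|z|$. The unit sphere of $\mathbb R^D$ is $\mathbb S$. Positive constants $c,C$ may change from line to line.

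High frequencies are sampled as $\xi=\lambda\theta$, where $\theta$ is uniform on $\mathbb S$ and $\lambda$ is independent and uniform on $[\Lambda,2\Lambda]$. The phrase *in probability* and the symbol $o_P(1)$ refer to this experiment as $\Lambda\to\infty$. Replacing $\lambda$ by $\lambda+t$, with $t$ fixed, changes its law by $o(1)$ in total variation.

**Manifold Assumptions.** A *manifold* is a compact $C^{1,1}$ submanifold of $\mathbb R^D$ without boundary, of dimension $1\le d<D$. It need not be connected. These are the closed submanifolds of positive reach [12]; the reach is the quantity $\tau$ of BRSSW. A *manifold law* is a probability measure $P=p\cdot\mathrm{vol}_M$ with $p\in L^2(M)$ and $p>0$ almost everywhere.

For the rates we fix $d,\tau,a,b$. The class $\mathcal P_D$ consists of the manifold laws with $a\le p\le b$ on $d$-manifolds of reach at least $\tau$ in the unit ball of $\mathbb R^D$. To avoid a trivial problem, we assume that $\mathcal P_{d+1}$ contains two mean-zero laws with different homology. One sphere and a pair of spheres will do when $\tau$ and $a$ are small and $b$ is large.

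**The Noise Models.** Noise with atoms at $0$ and $\pm v$ creates displaced copies, or echoes, of $M$. It also puts a permanent ripple into $\log|\widehat\Phi|$. Our main model excludes such ripples.

A *drift* is an odd function $h:\mathbb R^D\to\mathbb R$ that is homogeneous of degree one, is $C^1$ away from $0$, and has a Lipschitz gradient on $\mathbb S$.

**Definition 1.** Put $\varphi(\lambda)=\widehat\Phi(\lambda\theta)$. The law $\Phi$ is *echo-free* with drift $h_\Phi$ if $\varphi(\lambda)\ne0$ with probability tending to one and, for every $t>0$,
$$\left|\frac{\varphi(\lambda+3t)\,\varphi(\lambda+t)^3}{\varphi(\lambda+2t)^3\,\varphi(\lambda)}\right|\to1,\qquad\frac{\operatorname{sgn}\varphi(\lambda+t)}{\operatorname{sgn}\varphi(\lambda)}\to e^{ith_\Phi(\theta)}\tag{1}$$
in probability.

Thus third differences of $\log|\varphi|$ tend to zero, and the phase is asymptotically linear on bounded windows. A symmetric echo-free law has drift zero. The class is closed under convolution, and drifts add.

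**Lemma 1.** *The following laws are echo-free.*

1. *Every infinitely divisible law whose Lévy measure $\Pi$ has no atoms and whose odd part $\Pi_{\rm odd}$ satisfies $\int\min(1,|x|)\,d|\Pi_{\rm odd}|<\infty$. The drift is linear.*
2. *Every mixture of centered Gaussians, with any distribution of covariance matrices.*
3. *Every law with $\widehat\Phi(\lambda\theta)=c(\theta)\lambda^{\beta}e^{-\kappa(\theta)\lambda^\gamma+i\lambda h(\theta)}(1+o_P(1))$, where $c(\theta)\ne0$, $\beta\in\mathbb R$, $\kappa\ge0$, $0\le\gamma\le2$ and $h$ is a drift.*

Part 1 includes Gaussian and symmetric stable laws. It also includes all linear images of vectors with independent Laplace, logistic, Student or gamma coordinates. Part 2 lets each observation have its own random covariance. Part 3 includes the strictly 1-stable laws with smooth spectral density. For these skewed Cauchy laws $\theta\cdot Z$ is centered at $h(\theta)$, and $h$ need not be linear. The uniform law on a ball is not echo-free.

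For the sharp rates we use an explicit subclass. A law is *self-decomposable* if, for each $s\in(0,1)$, $\widehat\Phi(\xi)$ equals $\widehat\Phi(s\xi)$ times a characteristic function. These are the limit laws of normalized sums of independent, individually negligible errors. They are infinitely divisible, and their Lévy measures have no atoms [26, §15]. Let $\mathcal F_D(\sigma)$ consist of the laws with covariance at most $\sigma^2I$ that are the convolution of a symmetric self-decomposable law and a mixture of centered Gaussians. By Lemma 1 they are echo-free.

Our second model, treated in Section 5.3, is Assumption 1 of BRSSW with $\Phi$ unknown: $\Phi$ is symmetric and $\widehat\Phi$ has no zeros.

## 3 Homology

As in BRSSW, coefficients are in $\mathbb Z_2$. So $\mathcal H(M)$ is encoded by the polynomial $\mathsf b_M(t)=\sum_j\dim H_j(M)\,t^j$. We reach it through the unit normal bundle
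$$N(M)=\{(x,\theta)\in M\times\mathbb S:\theta\perp T_xM\}.$$

**Lemma 2.** *Let $M,M'\subset\mathbb R^D$ be manifolds. If some homeomorphism $N(M)\to N(M')$ commutes with $(x,\theta)\mapsto(x,-\theta)$, then $M$ and $M'$ have the same dimension and homology.*

*Proof.* Let $\ell,\ell'$ be the codimensions. The top Stiefel–Whitney class of the normal bundle of an embedded closed manifold vanishes [23, Corollary 11.4]. By the Gysin sequence, $N(M)$ has total Betti number $2\mathsf b_M(1)$. Hence $\mathsf b_M(1)=\mathsf b_{M'}(1)$.

The projectivized normal bundles are also homeomorphic, so the Leray–Hirsch theorem [19] gives
$$\mathsf b_M(t)(1+t+\dots+t^{\ell-1})=\mathsf b_{M'}(t)(1+t+\dots+t^{\ell'-1}).$$
Setting $t=1$ gives $\ell=\ell'$, and then $\mathsf b_M=\mathsf b_{M'}$. ∎

Let $X_\theta=\{x:(x,\theta)\in N(M)\}$ be the set of critical points of the height function $x\mapsto\theta\cdot x$ on $M$. For almost every $x$ and every normal $\theta$, this function has a Hessian $S_{x,\theta}$ on $T_xM$. Let $k(x,\theta)$ be the number of its positive eigenvalues. Primes denote the same objects for $M'$.

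The set $N(M)$ is a Lipschitz manifold of dimension $D-1$. The area formula for $(x,\theta)\mapsto\theta$ gives, for $u\ge0$,
$$\int_{\mathbb S}\sum_{x\in X_\theta}u(x,\theta)\,d\theta=\int_M\int_{\mathbb S\cap(T_xM)^\perp}u(x,\theta)\,|\det S_{x,\theta}|\,d\theta\,dx.\tag{2}$$
So almost every $\theta$ is *regular*: $X_\theta$ is finite, and $S_{x,\theta}$ exists and is invertible at each of its points. Also, a given null subset of $M$ misses $X_\theta$ for almost every $\theta$.

Regular directions do not see the flat parts of $M$. The next result supplies them. A *Legendrian cycle* is a compactly supported integral current of dimension $D-1$ in $\mathbb R^D\times\mathbb S$, without boundary, on whose approximate tangent spaces the form $\theta\cdot dx$ vanishes. Let $\omega$ be the volume form of $\mathbb S$, pulled back to the product.

**Lemma 3 (Zähle [28], Fu [15]; see also [25]).**

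1. *With a suitable orientation, $N(M)$ is a Legendrian cycle $[N(M)]$ with support $N(M)$, and for continuous $u$,*
$$[N(M)](u\omega)=\int_{\mathbb S}\sum_{x\in X_\theta}(-1)^{k(x,\theta)}u(x,\theta)\,d\theta.$$
2. *A Legendrian cycle $T$ with $T(u\omega)=0$ for all continuous $u$ is zero.*

## 4 Techniques

### 4.1 Techniques for lower bounds

We use Le Cam's method. For $j=1,2$, let $\bar Q_j$ be a mixture of laws $Q^n$ whose manifolds share one homology, the two homologies being different. Then
$$R_n\ge\tfrac12\big(1-\mathsf{TV}(\bar Q_1,\bar Q_2)\big).\tag{3}$$
For two single models this gives $R_n\ge\frac12(1-\mathsf{TV}(Q_1,Q_2))^n$.

Our examples of non-identifiability come from the identity
$$(\nu*\alpha)*(\beta*\Gamma)=(\nu*\beta)*(\alpha*\Gamma).\tag{4}$$
The work lies in making the first factor on each side a manifold law and the second an admissible noise.

### 4.2 Techniques for upper bounds

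Unlike echo-free noise, a closed manifold always makes its Fourier transform oscillate. For a manifold law $P$ and regular $\theta$, define
$$f_\theta(\lambda)=\sum_{x\in X_\theta}A_xe^{i\lambda\theta\cdot x},\qquad A_x=\frac{p(x)\,e^{i\pi(2k(x,\theta)-d)/4}}{|\det S_{x,\theta}|^{1/2}}.\tag{5}$$
The next lemma is a stationary phase formula. It holds with no smoothness beyond positive reach, which is what allows us to take limits within $\mathcal P_D$.

**Lemma 4.** *For every manifold law, $(\lambda/2\pi)^{d/2}\widehat P(\lambda\theta)-f_\theta(\lambda)\to0$ in probability.*

**Lemma 5.** *Let $M,M'$ be manifolds and $h$ a drift. For almost every $\theta$, if $x\in X_\theta$ and $y\in X'_\theta$ satisfy $\theta\cdot y=\theta\cdot x+h(\theta)$, then $y=x+\nabla h(\theta)$.*

Taking $M'=M$ and $h=0$ shows that the frequencies in (5) are distinct for almost every $\theta$. In particular $f_\theta\not\equiv0$. We use two further facts.

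**(F1)** Both $|f_\theta(\lambda)|$ and $1/|f_\theta(\lambda)|$ are bounded in probability. Indeed, for fixed $\theta$, $f_\theta$ is a nonzero trigonometric polynomial on a torus, evaluated along an equidistributed line. The zero set of such a polynomial is null.

**(F2)** If $u_\theta(\lambda)$ is almost periodic in $\lambda$ and tends to zero in probability, then $u_\theta\equiv0$ for almost every $\theta$. Indeed, by dominated convergence the mean value of $\min(1,|u_\theta|)$ vanishes for almost every $\theta$. A nonnegative almost periodic function with mean zero is zero.

The estimator matches characteristic functions in the norm $\|g\|=\sup_\xi|g(\xi)|/(1+|\xi|)^2$.

> **Algorithm 1: MATCH**
>
> - IN: the sample and a class $\mathcal F$ of noise laws.
>
> 1. Form $\widehat Q_n(\xi)=n^{-1}\sum_je^{i\xi\cdot Y_j}$.
> 2. For each homology $H$, let $T_n(H)$ be the infimum of $\|\widehat Q_n-\widehat P\,\widehat\Phi\|$ over $\Phi\in\mathcal F$ and over $P\in\mathcal P_D$ with homology $H$.
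>
> - OUT: a minimizer of $T_n$.

**Lemma 6.**

1. *The class $\mathcal P_D$ is weakly compact, and homology is locally constant on it. In particular only finitely many homologies occur.*
2. *There is $D_0=D_0(d,\tau,a)$ such that any two laws in $\mathcal P_D$ admit a common orthogonal projection, of rank at most $D_0$, that is injective on each support. The projected laws belong to the class with parameters $(d,\tau/4,a,2^db)$.*
3. *The class $\mathcal F_D(\sigma)$ is weakly compact. A projection of rank $D'$ maps it into $\mathcal F_{D'}(\sigma)$.*

## 5 Minimax Rates

### 5.1 Echo-Free Noise: Identifiability

**Theorem 1.** *Let $P,P'$ be manifold laws on $M,M'\subset\mathbb R^D$, and let $\Phi,\Phi'$ be echo-free. If $P*\Phi=P'*\Phi'$, then*
$$\dim M=\dim M'\qquad\text{and}\qquad\mathcal H(M)=\mathcal H(M').$$
*More precisely, with $h=h_\Phi-h_{\Phi'}$, the map $\Theta(x,\theta)=(x+\nabla h(\theta),\theta)$ sends $N(M)$ onto $N(M')$. If both drifts are linear, then $M'$ is a translate of $M$. If both noise laws are symmetric, then $M'=M$.*

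**Theorem 2.** *Let $P$ be a manifold law on a $C^\infty$ hypersurface $M$ with unit normal field $\mathbf n$. Let $h$ be a smooth drift that is sufficiently small in $C^2(\mathbb S)$. Then there are a manifold law $P'$ on*
$$M'=\{x+\nabla h(\mathbf n(x)):x\in M\}$$
*and echo-free $\Phi,\Phi'$ with $P*\Phi=P'*\Phi'$. Unless $h$ is linear, $M'$ is not a translate of $M$.*

For example, a round sphere can be confused with non-round surfaces of constant width. Both theorems follow from an exact description of the pairs that can be confused.

**Lemma 7.** *Let $P,P'$ be manifold laws, let $f_\theta,g_\theta$ be their sums (5), and let $h$ be a drift. The following are equivalent.*

1. *There are echo-free $\Phi,\Phi'$ with $h_\Phi-h_{\Phi'}=h$ and $P*\Phi=P'*\Phi'$.*
2. *For almost every $\theta$ there is $c(\theta)\ne0$ such that $g_\theta(\lambda)=c(\theta)e^{i\lambda h(\theta)}f_\theta(\lambda)$ for all $\lambda$.*

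*Proof that 1 implies 2.* Let $d,d'$ be the dimensions, and put
$$F=(\lambda/2\pi)^{d/2}\widehat P(\lambda\theta),\qquad G=(\lambda/2\pi)^{d'/2}\widehat{P'}(\lambda\theta).$$
With probability tending to one, $G=mF$, where $m=(\lambda/2\pi)^{(d'-d)/2}\widehat\Phi/\widehat{\Phi'}$. The function $m$ satisfies (1) with drift $h$.

Fix $t>0$, and let a subscript $j$ denote evaluation at $\lambda+jt$. Then
$$|G_3G_1^3F_2^3F_0|=|F_3F_1^3G_2^3G_0|\,(1+o_P(1)),$$
$$G_1\bar F_1\bar G_0F_0=|G_1F_1G_0F_0|\,\big(e^{ith(\theta)}+o_P(1)\big).$$
By Lemma 4 and (F1), we may replace $F,G$ by $f=f_\theta$ and $g=g_\theta$, at the cost of additive $o_P(1)$ errors. By (F2), for almost every $\theta$,
$$|g_3g_1^3f_2^3f_0|=|f_3f_1^3g_2^3g_0|,\qquad g_1\bar f_1\bar g_0f_0=e^{ith(\theta)}|g_1f_1g_0f_0|$$
for all $\lambda$ and all rational $t>0$. By continuity these identities hold for all $t>0$.

Take an interval on which $f$ and $g$ have no zeros. There, the first identity says that $\log|g/f|^2$ has vanishing third differences, so it is a polynomial $q$ of degree at most two. By analyticity, $|g|^2=e^q|f|^2$ on all of $\mathbb R$. If $q$ were not constant, one of $f,g$ would tend to zero at $+\infty$. This is impossible for a nonzero trigonometric polynomial, so $|g/f|$ is constant.

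The second identity says that $e^{-i\lambda h(\theta)}\operatorname{sgn}(g/f)$ is constant on the interval. Hence $g=c\,e^{i\lambda h(\theta)}f$ there, and by analyticity everywhere.

*Proof that 2 implies 1.* Let $\gamma_0$ be a product of Fejér densities, convolved with a standard Gaussian. Its Fourier transform has compact support, and $\gamma_0(x)\ge c\prod_j(1+x_j^2)^{-1}$. The function
$$\widehat{\gamma_1}(\xi)=\frac{e^{-|\xi|^2}\,\overline{\widehat P(\xi)}}{|\widehat P(\xi)|^2+(1+|\xi|^2)^{-d}}$$
is Schwartz and Hermitian, so it is the transform of a real Schwartz function $\gamma_1$. For small $\eta>0$ the function $\gamma_0+\eta\gamma_1$ is positive. Normalize it to a probability law $\Gamma$, and put $\Phi=P'*\Gamma$ and $\Phi'=P*\Gamma$. Then $P*\Phi=P'*\Phi'$.

By Lemma 4 and (F1), $|\widehat P|^2$ has order $\lambda^{-d}$ in probability, and so it dominates $(1+\lambda^2)^{-d}$. Together with statement 2, this gives
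$$\widehat{\Phi'}=Ce^{-\lambda^2}(1+o_P(1)),\qquad\widehat\Phi=C\,c(\theta)(\lambda/2\pi)^{(d-d')/2}e^{-\lambda^2+i\lambda h(\theta)}(1+o_P(1)).$$
By Lemma 1(3), these laws are echo-free with drifts $0$ and $h$. ∎

*Proof of Theorem 1.* Compare frequencies in statement 2 of Lemma 7, and apply Lemma 5. For almost every $\theta$,
$$X'_\theta=X_\theta+\nabla h(\theta),\qquad A'_{x+\nabla h(\theta)}=c(\theta)A_x.$$
By (5), the difference $k'(x+\nabla h(\theta),\theta)-k(x,\theta)$ is the same modulo 4 for every $x\in X_\theta$. The highest critical points of $M$ and $M'$ correspond to each other, and both have $k=0$. So the difference is always $0$ modulo 4.

The map $\Theta$ is bi-Lipschitz. Hence it pushes $[N(M)]$ forward to an integral cycle $T$ with support $\Theta(N(M))$. Euler's identity $\theta\cdot\nabla h(\theta)=h(\theta)$ gives, almost everywhere on $N(M)$,
$$\theta\cdot d(\nabla h(\theta))=d(h(\theta))-\nabla h(\theta)\cdot d\theta=0.$$
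So $\Theta$ preserves the form $\theta\cdot dx$, and $T$ is Legendrian.

Since $\Theta$ fixes $\theta$, we have $T(u\omega)=[N(M)]((u\circ\Theta)\omega)$. By Lemma 3(1) and the first paragraph, this equals $[N(M')](u\omega)$. Lemma 3(2) now gives $T=[N(M')]$, and taking supports gives $\Theta(N(M))=N(M')$.

Because $h$ is odd, $\nabla h$ is even, so $\Theta$ commutes with $\theta\mapsto-\theta$. Lemma 2 gives equality of dimension and homology. When $h$ is linear, $\nabla h$ is constant, which proves the last two claims. ∎

*Proof of Theorem 2.* For small $h$, the maps $e_s(x)=x+s\nabla h(\mathbf n(x))$, $0\le s\le1$, are embeddings of $M$. By homogeneity, $\nabla^2h(\mathbf n)$ takes values in $\mathbf n^\perp$. Hence $de_s$ maps $T_xM$ to itself, and $e_s(M)$ has normal $\mathbf n(x)$ at $e_s(x)$.

The shape operator there is $d\mathbf n\circ(de_s)^{-1}$. Where $d\mathbf n$ is invertible, this operator is invertible for every $s$, so its signature does not depend on $s$. At $s=1$ its determinant is $\det(d\mathbf n)/J$, where $J=\det de_1>0$.

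Give $M'=e_1(M)$ the density $p'(e_1(x))=c\,p(x)J(x)^{-1/2}$, with $c$ a normalizing constant. For $x\in X_\theta$ we then have $A'_{e_1(x)}=cA_x$ and $\theta\cdot e_1(x)=\theta\cdot x+h(\theta)$. So statement 2 of Lemma 7 holds. Finally, the support functions of $M'$ and $M$ differ by $h$, so the two are translates only if $h$ is linear. ∎

### 5.2 Echo-Free Noise: Rates

**Theorem 3.** *Let $\mathcal Q=\{P*\Phi:P\in\mathcal P_D,\ \Phi\in\mathcal F\}$.*

1. *If $\mathcal F$ is any weakly compact set of echo-free laws, then $R_n\le Ce^{-cn}$.*
2. *If $\mathcal F=\mathcal F_D(\sigma)$ with $\sigma>0$, then for all $D>d$ and $\epsilon\le1/5$,*
$$n(\epsilon)\asymp D+\log(1/\epsilon),$$
*with constants depending only on $d,\tau,a,b,\sigma$. The lower bound holds even when the noise is known to be $\mathcal N(0,\sigma^2I)$.*

*Both upper bounds are attained by MATCH.*

**Remark 1.** Suppose that, in part 1, the classes contain the laws of Theorem 2 for a nonlinear $h$. Then homology is estimated with exponentially small risk, while no estimator of $M$ is consistent in Hausdorff distance, even up to translation.

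#### Lower Bound

Take mean-zero $P_1,P_2\in\mathcal P_{d+1}$ with different homology, and let $\Phi=\mathcal N(0,\sigma^2I)$. Place both laws in the same subspace of $\mathbb R^D$. Then $\mathsf{TV}(P_1*\Phi,P_2*\Phi)$ is less than one and does not depend on $D$. By Section 4.1, $R_n\ge\frac12e^{-Cn}$, and so $n(\epsilon)\ge c\log(1/\epsilon)$.

For the term $D$ we use the standard second moment argument for a hidden subspace (see, e.g., [6]). Let $U:\mathbb R^{d+1}\to\mathbb R^D$ be a uniformly random linear isometry, and set $\bar Q_j=\mathbb E_U(UP_j*\Phi)^n$. Let $U'$ be an independent copy of $U$, put $W=U^\top U'$, and let $X,X'\sim P_j$ be independent. Then
$$1+\chi^2(\bar Q_j,\Phi^n)=\mathbb E_W\Big[\mathbb E_{X,X'}\,e^{X^\top WX'/\sigma^2}\Big]^n\le\mathbb E\,e^{Cn\|W\|_F^2},$$
because $X^\top WX'$ has mean zero and is bounded by $\min(1,\|W\|_F)$.

Each entry of $W$ is distributed as one coordinate of a uniform unit vector. Its even moments are at most those of $\mathcal N(0,1/D)$. By Jensen's inequality over the $(d+1)^2$ entries, the right side is at most $(1-2Cn(d+1)^2/D)^{-1/2}$.

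For $n\le cD$ it follows that $\mathsf{TV}(\bar Q_j,\Phi^n)\le1/4$ for $j=1,2$. Then (3) gives $R_n\ge1/4$, and so $n(\epsilon)\ge cD$.

#### Upper Bound

Let $\delta$ be the infimum of $\|\widehat Q-\widehat{Q'}\|$ over pairs of models with different homology. In part 1 these pairs form a compact set, by Lemma 6(1). The distance is continuous, since weak convergence implies locally uniform convergence of characteristic functions. It is positive by Theorem 1. Hence $\delta>0$.

In part 2, project a given pair of models as in Lemma 6(2). This preserves both homologies. It restricts the characteristic functions to a subspace, so it cannot increase their distance. By Lemma 6, the projected pair lies in one of finitely many compact classes, in dimensions at most $D_0$. Hence $\delta$ is bounded below independently of $D$.

Let $E_n=\|\widehat Q_n-\widehat Q\|$. The true homology has $T_n\le E_n$, and every other homology has $T_n\ge\delta-E_n$. So MATCH is correct when $E_n<\delta/2$.

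Symmetrization and contraction, applied to $\sin$ and $\cos-1$, give
$$\mathbb E\sup_{|\xi|\le R}|\widehat Q_n-\widehat Q|\le CR\sqrt{\mathbb E|Y|^2/n}.$$
Summing over dyadic $R$ against the weight yields $\mathbb EE_n\le C\sqrt{\mathbb E|Y|^2/n}$, with $C$ absolute. In part 2 we have $\mathbb E|Y|^2\le1+\sigma^2D$, so $\mathbb EE_n\le\delta/4$ once $n\ge CD$. In part 1, truncating $Y$ at level $L$ gives $\mathbb EE_n\le4Q(|Y|>L)+CL/\sqrt n$. By tightness, this is at most $\delta/4$ for large $n$, uniformly over $\mathcal Q$.

Changing one observation changes $E_n$ by at most $2/n$. For the values of $n$ just described, McDiarmid's inequality therefore gives $R_n\le e^{-n\delta^2/32}$. ∎

### 5.3 Symmetric Noise with Nonvanishing Fourier Transform

We now allow echoes and keep only the assumption that BRSSW place on their known noise.

**Theorem 4.** *Consider noise laws that are symmetric and have nonvanishing Fourier transforms.*

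1. *If $P,P'$ are manifold laws on connected real-analytic manifolds and $P*\Phi=P'*\Phi'$, then $M=M'$.*
2. *There are connected $C^\infty$ surfaces in $\mathbb R^3$, of genus 2 and 4, carrying densities bounded above and below, for which $P*\Phi=P'*\Phi'$. Both noise laws can be taken infinitely divisible.*

By (3), $R_n\ge1/2$ for every $n$ in any class containing the second pair. Thus analyticity cannot be weakened to smoothness in part 1. The example also shows that Theorem 1 fails for infinitely divisible noise once the Lévy measure may have atoms, even for connected manifolds.

#### Lower Bound (part 2)

The surfaces are triple helices joined by bridges. Identify an integer $s$ with the vector $(0,0,s)$, and put $I=\{-1,0,1\}$ and $J=\{-10,0,10\}$.

Consider the boundary of a thin tube around the helix $(\cos\frac{2\pi z}3,\sin\frac{2\pi z}3,z)$. Let $T$ be the union of its integer translates, which consists of three disjoint strands. Let $\Sigma$ be a smooth sphere obtained by capping off one strand near heights $\pm100$. Both $I$ and $J$ represent all residues modulo 3. So each of $\Sigma+I$ and $\Sigma+J$ consists of three disjoint spheres and coincides with $T$ in $\{|z|\le80\}$. With $K_0=\Sigma\cup(T\cap\{|z|\le60\})$ we therefore have
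$$K_0+I=\Sigma+I,\qquad K_0+J=\Sigma+J.$$

Inside $\{|z|<1/2\}$, choose small open discs on two different strands, and call their union $O$. Join their boundaries by a thin cylinder $B$ in the same slab, meeting $T$ nowhere else, so that $(T\setminus O)\cup B$ is smooth. Define
$$V=\{-20,-19,-10,-9,-2,-1,0,1,2,3,10,11,20,21\},$$
$$K=\big(K_0\setminus(O+V)\big)\cup\big(B+\{0,1\}\big).$$

In passing from $K_0+I$ to $K+I$, the discs $O+s$ are lost exactly when $s-I\subset V$. This happens for $s\in\{-1,0,1,2\}=\{0,1\}+I$. Likewise, $s-J\subset V$ exactly for $s\in\{-10,-9,0,1,10,11\}=\{0,1\}+J$. In both cases these are precisely the heights at which a bridge $B+s$ is added.

So $K+I$ consists of three spheres joined by four bridges, and $K+J$ of three spheres joined by six. The bridges at heights 0 and 1 already connect all three strands. The two surfaces are therefore connected, of genus 2 and 4.

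Let $\nu$ be normalized area on $K$. Let $\alpha$ and $\beta$ put weights $(\frac18,\frac34,\frac18)$ on $I$ and $J$. Then $P=\nu*\alpha$ and $P'=\nu*\beta$ have densities bounded above and below on the two surfaces.

Since $\widehat\alpha=\frac34+\frac14\cos\xi_3>0$, we can write $\log\widehat\alpha=\sum_{j\ge1}c_j(\cos j\xi_3-1)$ with $\sum|c_j|<\infty$. The same series, with $10\xi_3$ in place of $\xi_3$, represents $\log\widehat\beta$. Define $\Gamma$ by
$$\log\widehat\Gamma=-\tfrac12|\xi|^2+\sum_j|c_j|\,(\cos j\xi_3+\cos10j\xi_3-2).$$
Then $\Phi=\beta*\Gamma$ and $\Phi'=\alpha*\Gamma$ are symmetric and infinitely divisible, and (4) gives $P*\Phi=P'*\Phi'$.

#### Identifiability (part 1)

The transforms $\widehat\Phi$ and $\widehat{\Phi'}$ are positive. Hence $\widehat P\,\overline{\widehat{P'}}=|\widehat P|^2\,\widehat\Phi/\widehat{\Phi'}\ge0$. By Lemma 4, (F1) and (F2), we have $f_\theta\bar g_\theta=|f_\theta g_\theta|$ for almost every $\theta$.

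This function has positive mean, so $f_\theta$ and $g_\theta$ share a frequency. By Lemma 5 with $h=0$, $X_\theta\cap X'_\theta\ne\emptyset$ for almost every $\theta$. By (2), $M\cap M'$ has positive volume in both manifolds.

Let $W$ be the set of points of $M$ all of whose neighborhoods meet $M\cap M'$ in positive volume. It is closed and nonempty. Near a point of $W$, the manifold $M'$ is the zero set of an analytic map. On a small connected neighborhood in $M$, this map vanishes on a set of positive volume, and hence identically. So $W$ is also open. Connectedness gives $M\subset M'$, and by symmetry $M=M'$. ∎

## 6 Conclusion

Homology can be inferred at an exponential rate under large additive noise of unknown law, uniformly over manifolds of positive reach. This remains true in a model where the manifold itself cannot be estimated.

Three questions are left open. The constants in Theorem 3 come from compactness, so we have not determined their dependence on $\tau$. We do not know a computationally efficient version of MATCH. Finally, the noise laws in Theorem 2 inherit the Fourier zeros of $P$ and $P'$, and we do not know whether shape can be ambiguous under echo-free noise whose transform never vanishes.

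## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

[2] S. Agmon and L. Hörmander. Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30, 1976.

[3] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

[4] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman. Minimax rates for homology inference. *AISTATS*, 2012.

[5] S. Balakrishnan, A. Rinaldo, A. Singh and L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666.

[6] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 2018.

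[7] B. Bogert, M. Healy and J. Tukey. The quefrency alanysis of time series for echoes. *Proc. Symposium on Time Series Analysis*, Wiley, 1963.

[8] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452.

[9] A. Carasso. Direct blind deconvolution. *SIAM J. Appl. Math.* 61, 2001.

[10] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.* 11, 2011.

[11] A. Delaigle and P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78, 2016.

[12] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[13] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[14] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

[15] J. H. G. Fu. Monge–Ampère functions I. *Indiana Univ. Math. J.* 38, 1989; and Curvature measures of subanalytic sets. *Amer. J. Math.* 116, 1994.

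[16] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[17] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.

[18] M. Hayes, J. Lim and A. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.* 28, 1980.

[19] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[20] V. Koltchinskii. Empirical geometry of multivariate data: a deconvolution approach. *Ann. Statist.* 28, 2000.

[21] R. Langevin, G. Levitt and H. Rosenberg. Hérissons et multihérissons. *Banach Center Publ.* 20, 1988.

[22] A. Lindner, L. Pan and K. Sato. On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.* 370, 2018.

[23] J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

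[24] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[25] J. Rataj and M. Zähle. *Curvature Measures of Singular Sets*. Springer, 2019.

[26] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[27] R. Strichartz. Fourier asymptotics of fractal measures. *J. Funct. Anal.* 89, 1990.

[28] M. Zähle. Integral and current representation of Federer's curvature measures. *Arch. Math.* 46, 1986.

## A Appendix

### A.1 Facts about reach, and proof of Lemma 5

We use three standard facts [1, 12].

- If $M$ has reach at least $\tau$, then within distance $c\tau$ of any $x\in M$ it is the graph of a map over $T_xM$. The differential of this map vanishes at $x$ and is $(C/\tau)$-Lipschitz. The constants are absolute.
- The reach is at least $\tau$ if and only if $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$.
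- A lower bound on reach passes to Hausdorff limits.

*Proof of Lemma 5.* By [13, Lemma 3.2.2] and (2), countably many Lipschitz maps $x_j$, defined on Borel subsets of $\mathbb S$, list $X_\theta$ for almost every $\theta$. Extend them by $x_j(\lambda\theta)=x_j(\theta)$ for $\lambda>0$. Define $y_l$ in the same way for $M'$.

The approximate derivative of $x_j$ at $\xi$ takes values in $T_{x_j(\xi)}M$, which is orthogonal to $\xi$. So $\xi\cdot x_j(\xi)$ has approximate gradient $x_j(\xi)$ almost everywhere. The function $\xi\cdot y_l-\xi\cdot x_j-h$ therefore has approximate gradient $y_l-x_j-\nabla h$. This gradient vanishes almost everywhere on the zero set of the function. ∎

### A.2 Proof of Lemma 4

By a partition of unity it suffices to treat
$$I(\xi)=\int e^{i\xi\cdot\psi(y)}q(y)\,dy,$$
where $\psi$ is a graph chart and $q\in L^2$ has compact support. Both $I$ and its contribution to $f_\theta$ are linear in $q$. In the chart, the coefficient in (5) is $q(y)|\det S|^{-1/2}e^{i\pi(2k-d)/4}$, where $S=\theta\cdot d^2\psi(y)$.

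**Step 1: a mean-square bound.** Suppose a map $\tilde\psi$ satisfies $|\tilde\psi(y)-\tilde\psi(y')|\ge|y-y'|/2$. The density of $\xi=\lambda\theta$ is at most $C\Lambda^{-D}e^{-|\xi|^2/(2\Lambda^2)}$. Hence, by Schur's test,
$$\Lambda^d\,\mathbb E\Big|\int e^{i\xi\cdot\tilde\psi}g\,dy\Big|^2\le C\Lambda^d\iint|g(y)g(y')|\,e^{-\Lambda^2|y-y'|^2/8}\,dy\,dy'\le C\|g\|_2^2.\tag{6}$$

By (2) we also have $\int\sum_x|A_x|^2d\theta\le C\|q\|_2^2$. Since $X_\theta$ is finite almost everywhere, both terms in the lemma are small in probability, uniformly in $\Lambda$, when $\|q\|_2$ is small. So we may assume that $q$ is smooth.

Put $\zeta(y)=\Lambda^{-1/2}d\psi(y)^\top\xi$. Fix $K\ge1$ and a smooth compactly supported $\chi$ equal to one near $0$. Split $I=I_{\rm near}+I_{\rm far}$ by inserting the factors $\chi(\zeta/K)$ and $1-\chi(\zeta/K)$.

**Step 2: the far part.** Let $w(z)=z(1-\chi(z))/|z|^2$. Then
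$$(1-\chi(\zeta/K))\,e^{i\xi\cdot\psi}=\frac1{iK\sqrt\Lambda}\,w(\zeta/K)\cdot\nabla_ye^{i\xi\cdot\psi}.$$
Since $\zeta$ is Lipschitz, we may integrate by parts once:
$$I_{\rm far}=i\int e^{i\xi\cdot\psi}\Big[\frac1{K\sqrt\Lambda}\sum_l\partial_lq\;w_l(\zeta/K)+\frac q{K^2}\sum_{l,j}(\partial_jw_l)(\zeta/K)\,\frac\xi\Lambda\cdot\partial_l\partial_j\psi\Big]dy.$$
Here $\xi/\Lambda$ and $\partial_l\partial_j\psi$ are bounded.

Each of $w_l$ and $\partial_jw_l$ is smooth, and is homogeneous of negative degree outside a ball. By a dyadic decomposition, it can be written as $\int e^{is\cdot z}\rho(s)\,ds$, with $\rho$ integrable and rapidly decreasing at infinity. Substituting this representation replaces the phase by $\xi\cdot\psi_s$, where
$$\psi_s(y)=\psi(y)+K^{-1}\Lambda^{-1/2}d\psi(y)s.$$

Because $d\psi$ is Lipschitz, (6) applies to $\psi_s$ whenever $|s|\le c\sqrt\Lambda$. The remaining values of $s$ contribute $O(\Lambda^{-N})$ for every $N$. Minkowski's inequality gives
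$$\big(\mathbb E|\Lambda^{d/2}I_{\rm far}|^2\big)^{1/2}\le C_q\,(\Lambda^{-1/2}+K^{-2}).\tag{7}$$

**Step 3: the near part.** Fix a regular $\theta$ and $r=\lambda/\Lambda\in[1,2]$. The map $y\mapsto d\psi(y)^\top\theta$ has finitely many zeros $y_j$, and at each of them it has an invertible derivative $S_j$. So, for large $\Lambda$, the integrand of $I_{\rm near}$ is supported within $O(K\Lambda^{-1/2})$ of these zeros.

Substitute $y=y_j+\Lambda^{-1/2}z$. For bounded $z$,
$$\xi\cdot\psi(y)=\lambda\theta\cdot\psi(y_j)+\tfrac r2z^\top S_jz+o(1),\qquad\zeta=rS_jz+o(1).$$
By dominated convergence,
$$\Lambda^{d/2}I_{\rm near}=\sum_jq(y_j)\,e^{i\lambda\theta\cdot\psi(y_j)}\int e^{irz^\top S_jz/2}\chi(rS_jz/K)\,dz+o(1).$$

As $K\to\infty$, the last integral tends to the Fresnel value $(2\pi/r)^{d/2}|\det S_j|^{-1/2}e^{i\pi(2k_j-d)/4}$, where $k_j$ counts the positive eigenvalues of $S_j$. These limits hold for almost every $(\theta,r)$, and hence in probability. Let $\Lambda\to\infty$ and then $K\to\infty$, and use (7). ∎

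### A.3 Proof of Lemma 1

Write $\Delta_t$ for the difference operator in $\lambda$ with step $t$.

**Part 1.** Let $\mu$ be a finite measure on $\mathbb R^D$ without atoms. By Fubini's theorem, $(\mu\otimes\mu)\{\theta\cdot x=\theta\cdot y\}=0$ for almost every $\theta$. For such $\theta$ the projection of $\mu$ has no atoms. By Wiener's lemma, for every bounded $g$, the integral $\int e^{i\lambda\theta\cdot x}g\,d\mu$ then tends to zero in mean square over $[\Lambda,2\Lambda]$.

The Lévy–Khintchine formula gives, for some vector $v$,
$$\Delta_t^3\operatorname{Re}\log\varphi=\operatorname{Re}\int e^{i\lambda\theta\cdot x}(e^{it\theta\cdot x}-1)^3\,d\Pi,$$
$$\Delta_t\operatorname{Im}\log\varphi=t\,\theta\cdot v+\operatorname{Im}\int e^{i\lambda\theta\cdot x}(e^{it\theta\cdot x}-1)\,d\Pi_{\rm odd}.$$
Apply the previous paragraph with $\mu=\min(1,|x|^2)\Pi$ and with $\mu=\min(1,|x|)|\Pi_{\rm odd}|$. This proves (1) with $h(\xi)=v\cdot\xi$.

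**Part 2.** Here $\varphi(\lambda)=e^{u(\lambda^2)}>0$, where $u(s)=\log\mathbb E\,e^{-s\theta^\top\Sigma\theta/2}$ and $\Sigma$ is the random covariance. The function $u$ is convex and nonincreasing, so $u'$ has a finite limit at infinity. We have $(\log\varphi)''=2u'(\lambda^2)+4\lambda^2u''(\lambda^2)$, and
$$0\le\frac1\Lambda\int_\Lambda^{3\Lambda}4\lambda^2u''(\lambda^2)\,d\lambda\le6\big(u'(9\Lambda^2)-u'(\Lambda^2)\big)\to0.$$
So $(\log\varphi)''$ converges in mean to a constant. The same then holds for $\Delta_t^2\log\varphi$, and $\Delta_t^3\log\varphi\to0$ in mean.

**Part 3.** The third differences of $\log\lambda$ and of $\lambda^\gamma$ tend to zero, and the phase condition is immediate. ∎

### A.4 Proof of Lemma 6

**Part 1.** Given a sequence in $\mathcal P_D$, pass to a subsequence along which the laws converge weakly and the supports converge in Hausdorff distance. Apply the Arzelà–Ascoli theorem to the graph charts of A.1. The limiting support is a $d$-manifold of reach at least $\tau$, and the charts converge in $C^1$. So the volume measures converge, and the inequalities $a\,\mathrm{vol}\le P\le b\,\mathrm{vol}$ pass to the limit. This proves compactness. It also shows that weak convergence in $\mathcal P_D$ implies Hausdorff convergence of supports.

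Now let $M,M'$ have reach at least $\tau$ and Hausdorff distance less than $\tau$. Let $\pi,\pi'$ be their nearest-point maps. Then $\pi((1-s)x+s\pi'(x))$ is a homotopy from the identity of $M$ to $\pi\circ\pi'$. The same holds with the roles exchanged, so $M$ and $M'$ are homotopy equivalent.

**Part 2.** Fix a small absolute constant $\eta$, and choose a maximal $\eta^2\tau$-separated subset of each manifold. By the graph description and $p\ge a$, these nets have at most $C(d,\tau,a)$ points. Let $E$ be spanned by the net points and the tangent spaces at them.

Let $x,y$ lie on the same manifold. If $|x-y|\ge\eta\tau$, then $\operatorname{dist}(x-y,E)\le2\eta^2\tau\le2\eta|x-y|$. Otherwise both points lie on a graph of slope at most $C\eta$ over the tangent space at a net point, and $\operatorname{dist}(x-y,E)\le C\eta|x-y|$.

So the projection onto $E$ shrinks distances on each manifold by a factor of at most two. The criterion in A.1 shows that the images have reach at least $\tau/4$. The Jacobian lies in $[2^{-d},1]$, so the projected densities lie in $[a,2^db]$.

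**Part 3.** Take a sequence in $\mathcal F_D(\sigma)$. The covariance bound makes the self-decomposable factors tight, and it makes the laws of the random covariance matrices tight. Pass to a subsequence along which both converge.

The Gaussian mixtures converge to a Gaussian mixture. The limit $\Psi$ of the self-decomposable factors is symmetric and infinitely divisible, so $\widehat\Psi$ has no zeros. Thus $\widehat\Psi(\xi)/\widehat\Psi(s\xi)$ is a continuous limit of characteristic functions, and $\Psi$ is self-decomposable. The covariance bound passes to the limit by Fatou's lemma. Finally, every defining property of the class is preserved by orthogonal projection. ∎
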